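\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand\norm[1]{\|#1\|}
\newcommand\tl{\tilde\lambda}
\DeclareMathOperator{\Range}{Range}

\begin{document}

\title{A geometric law for the Lagrange multipliers of iterated
Tikhonov methods under regular variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the asymptotic behavior of the Lagrange multipliers that
residual-based rules select in the \emph{nonstationary iterated Tikhonov}
method in Hilbert spaces. Suppose that the data are exact, that the spectral
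function of the initial residual is regularly varying with index $2\nu+1$, and
that the quotients of successive residual norms tend to $p\in(0,1)$. We prove
that the quotients of successive multipliers tend to $p^{-2/(2\nu+1)}$.
Conversely, if they have a limit in $(1,\infty)$ for every $p$, then the
spectral function is regularly varying. The proof rests on a contraction
property of the iteration, which holds under a two-sided doubling condition
for all range-relaxed rules with residual quotients in a compact subinterval
of $(0,1)$. For rules that reduce the residual by the factor $p$ up to a term of
the size of the noise, the law persists while the residual is large compared
with the noise. In that regime, and for $\nu>0$, it gives an asymptotically
exact error estimator. For $\nu<1/2$ and exact data, the law also holds for
convergent Levenberg--Marquardt iterations under a standard factorization
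condition on the derivative; it can fail there for $\nu>1/2$.
\end{abstract}

\section{Introduction} \label{sec:intro}

In this article we study the sequence of Lagrange multipliers produced by
\emph{a posteriori} rules in the \emph{nonstationary iterated Tikhonov} (NIT)
method. We show when this sequence grows exponentially, when it is
asymptotically geometric, and what its limiting ratio is.

The multipliers of NIT methods are usually chosen in one of two ways. The first
is to fix a geometric progression $\lambda_k=q^k$ in advance \cite{HG98} (the
gNIT method). The second is to control the residual, either by prescribing its
next value \cite{Ha97,DoHa13} or, as in the \emph{range-relaxed} (rrNIT) method
of Boiger, Leit\~ao and Svaiter \cite{BLS}, by prescribing an interval for it.

Two questions are left open in \cite{BLS}. The authors point out that nothing
in the problem indicates a good value of $q$. They also find in their
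experiments that the a posteriori multipliers grow exponentially, and they base
their implementation on this observation. For exact data, the lower bound that
they prove for $\lambda_k$ is a constant.

Our main result answers both questions for problems with a regularly varying
spectral function. A rule that reduces the residual by the factor $p$ in each
step generates an asymptotically geometric sequence, with ratio
\begin{equation} \label{eq:q}
 q \;=\; p^{-2/(2\nu+1)} ,
\end{equation}
where $\nu$ is the smoothness index of the unknown solution.

The \emph{inverse problem} under consideration is $Ax=y$, where $A:X\to Y$ is a
bounded linear operator between real Hilbert spaces and the data $y^\delta$
satisfy $\norm{y^\delta-y}\le\delta$. Given $x_0^\delta=x_0$ and multipliers
$\lambda_k>0$, the NIT iterates are
\begin{equation} \label{eq:nit}
 x_k^\delta \;=\; x_{k-1}^\delta-\lambda_k(I+\lambda_kA^*A)^{-1}
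 A^*(Ax_{k-1}^\delta-y^\delta).
\end{equation}
With $\mu_k:=\norm{Ax_k^\delta-y^\delta}$, Hanke's rule reads
$\mu_k=p\mu_{k-1}$, and the range-relaxed criterion reads
\begin{equation} \label{eq:range}
 \delta\;\le\;\mu_k\;\le\;p\mu_{k-1}+(1-p)\delta .
\end{equation}
For exact data we write $x_k$ and $m_k$ in place of $x_k^\delta$ and $\mu_k$.
A finite or infinite sequence of multipliers, together with its exact data
iterates, is called a \emph{run}. A run is \emph{admissible} if
\begin{equation} \label{eq:adm}
 0<p_0\;\le\;m_k/m_{k-1}\;\le\;p_1<1 \qquad\text{for all } k .
\end{equation}
The lower bound is an addition to \eqref{eq:range}. Some such bound is needed,
because for $\delta=0$ the criterion \eqref{eq:range} allows the multipliers to
grow arbitrarily fast.

Let $F$ be the spectral distribution function of $Ax_0-y$ with respect to
$AA^*$. We prove the following.
\begin{enumerate}
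\item The multipliers of an infinite admissible run grow exponentially,
uniformly along the run, if and only if $F$ satisfies a two-sided doubling
condition (Theorem~\ref{th:growth}). Under this condition, the multipliers of
admissible runs with comparable residuals depend on the residuals in a
Lipschitz way, with exponentially fading memory (Theorem~\ref{th:stab}).

\item If $F$ is regularly varying with index $2\nu+1$, then the quotients
$\lambda_k/\lambda_{k-1}$ of an admissible run depend asymptotically only on
$\nu$ and on the residual quotients (Theorem~\ref{th:univ}). If
$m_k/m_{k-1}\to p\in(0,1)$, they tend to \eqref{eq:q} (Theorem~\ref{th:law}).
Regular variation is necessary for a limit in $(1,\infty)$ to exist for every
$p$ (Theorem~\ref{th:conv}).

\item For rules with $\mu_k=p\mu_{k-1}+O(\delta)$, the same law holds as
$k\to\infty$ and $\delta/\mu_k\to0$. If $\nu>0$, the error can then be computed
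from the iterates up to a factor $1+o(1)$ (Corollary~\ref{cor:est}).

\item Under the lower doubling bound alone, the number of Newton corrections in
an entire run of the implementation of \cite[Sec.~4]{BLS} is bounded uniformly
for small $\delta$ (Theorem~\ref{th:cost}). As in the pseudo-code of
\cite{BLS}, only the upper inequality in \eqref{eq:range} is tested.

\item For $\nu<1/2$ and exact data, the law \eqref{eq:q} holds for convergent
Levenberg--Marquardt iterations under a factorization condition on the
derivative (Theorem~\ref{th:lm}). It can fail for $\nu>1/2$
(Example~\ref{ex:lm}).
\end{enumerate}

\noindent
The earlier results closest to ours are the following.

$\bullet$ \ Brill and Schock \cite{BS87} characterized the convergence of the
NIT method by the divergence of $\sum\lambda_k$. Hanke and Groetsch \cite{HG98}
derived rates for given multipliers, including geometric ones. Jin \cite{Jin10}
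treated a priori geometric multipliers for nonlinear problems.

$\bullet$ \ Hanke introduced the prescribed quotient for the
Levenberg--Marquardt method in \cite{Ha97} and proved its order optimality in
\cite{Ha10}. A preconditioned linear version appears in \cite{DoHa13}, and a
range-relaxed nonlinear version in \cite{LMS}. These works concern convergence
and error bounds. To our knowledge, the asymptotics of the multipliers
themselves have not been determined.

$\bullet$ \ The description of convergence rates by spectral functions goes
back to Neubauer \cite{Ne97}; see also \cite{An15}. Gerth and Ramlau
\cite{GR22} estimate smoothness from the residuals of ordinary Tikhonov
regularization. In the NIT method each residual depends on all earlier
multipliers, so that a residual rule is a nonlinear recursion with unbounded
memory. The main task is to exclude persistent oscillations of this recursion.

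$\bullet$ \ Following an iteration through the normalized spectral measures of
its residuals is an idea of Akaike \cite{Ak59}, who applied it to steepest
descent. We combine it with Chebyshev's covariance identity and a contraction
argument modeled on Doeblin's argument for Markov chains.
\medskip

Section~\ref{sec:growth} contains the assumptions and the characterization of
exponential growth. The geometric law, its converse and the case of noisy data
are treated in Section~\ref{sec:asym}. Section~\ref{sec:impl} concerns the cost
of the rrNIT implementation, and Section~\ref{sec:lm} the Levenberg--Marquardt
method. We close with some remarks in Section~\ref{sec:concl}.

\section{Exponential growth of the Lagrange multipliers} \label{sec:growth}

We first fix the notation and derive two estimates that hold for every problem.
We then use them to relate the size of the multipliers to the function $F$.

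\subsection{Assumptions and basic estimates}

Throughout, $y\in\Range(A)$ and $Ax_0\ne y$. We denote by $x^\dag$ the solution
nearest to $x_0$. Let $\rho$ be the spectral measure of $Ax_0-y$ with respect
to $AA^*$. It is concentrated on $(0,\norm{A}^2]$, and $F(t)=\rho((0,t])$. Put
\[
 P_k(t):=\prod_{j=1}^k\frac1{1+\lambda_jt},\qquad
 \Lambda_k:=\sum_{j=1}^k\lambda_j .
\]
Then $x_k-x^\dag=P_k(A^*A)(x_0-x^\dag)$ and
\begin{equation} \label{eq:spec}
 m_k^2=\int P_k^2\,d\rho,\qquad
 \norm{x_k-x^\dag}^2=\int t^{-1}P_k^2\,d\rho .
\end{equation}
As $\lambda_k$ increases from $0$ to $\infty$, the residual $m_k$ decreases
strictly from $m_{k-1}$ to $0$. Hence every sequence of residual quotients in
$(0,1)$ belongs to exactly one run. This run is admissible if the quotients
converge in $(0,1)$.

We write $u_k\sim v_k$ if $u_k/v_k\to1$, and $u_k\asymp v_k$ if $u_k/v_k$ lies
between two positive constants. The letters $c,C$ denote positive constants
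that do not depend on the iteration indices. Two conditions on $F$ will be
used, and each includes the requirement that $F(t)>0$ for $t>0$.
\bigskip

\noindent{\bf (D)} \ \emph{Two-sided doubling.} There are $0<\alpha\le\beta$
such that
\[
 c\,s^\alpha\le F(st)/F(t)\le C\,s^\beta
 \qquad\text{for } 0<t\le st\le\norm{A}^2 .
\]

\noindent{\bf (R)} \ \emph{Regular variation with index $a$.} For every $s>0$,
\ $F(st)/F(t)\to s^a$ as $t\to0$.
\bigskip

Since $F(t)\le t\norm{x_0-x^\dag}^2$, the index in (R) has the form
$a=2\nu+1$ with $\nu\ge0$. The number $\nu$ is the supremum of all $\nu'\ge0$
with $x_0-x^\dag\in\Range((A^*A)^{\nu'})$.

The function $F$ is constant on $[\norm{A}^2,\infty)$. So the upper bound in
(D) extends to all $t>0$ and $s\ge1$, and the lower bound extends, with another
constant, to $st\le t_1$ for any fixed $t_1$. For $\gamma>\beta$, $z>0$ and
$S\ge1$, a dyadic decomposition and the upper bound give
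\begin{equation} \label{eq:dyadic}
 \int(1+zt)^{-\gamma}d\rho\le CF(1/z),\qquad
 \int_{t>S/z}(1+zt)^{-\gamma}d\rho\le CS^{\beta-\gamma}F(1/z).
\end{equation}

We need four classical facts about a distribution function $F$ and an index
$a>0$; see \cite[Secs.~1.5--1.7]{BGT}.
\begin{enumerate}
\item[(F1)] If (R) holds, the convergence is locally uniform in
$s\in(0,\infty)$, and (D) holds for any $0<\alpha<a<\beta$.
\item[(F2)] If (R) holds, there is a positive function $H$ such that, as
$u\to0$, we have $F(H(u))\sim u$ and $H(su)/H(u)\to s^{1/a}$ locally uniformly
in $s\in(0,\infty)$.
\item[(F3)] If (R) holds and $\gamma>-a$, then
$\int_{(0,t]}s^\gamma\,dF(s)\sim\frac{a}{a+\gamma}t^\gamma F(t)$ as $t\to0$.
\item[(F4)] (R) holds if and only if $L(z):=\int e^{-2zt}dF(t)$ satisfies
$L(sz)/L(z)\to s^{-a}$ as $z\to\infty$, for every $s>1$.
\end{enumerate}

\begin{lemma} \label{lem:basic}
For every run, every $k\ge1$ and every $t>0$,
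\begin{equation} \label{eq:basic}
 e^{-2\Lambda_kt}F(t)\;\le\;m_k^2\;\le\;F(t)+(1+\lambda_kt)^{-2}m_{k-1}^2 .
\end{equation}
If the run is admissible, then $\lambda_k\ge(p_1^{-1}-1)\norm{A}^{-2}$ and
\begin{equation} \label{eq:basic2}
 e^{-2}F(1/\Lambda_k)\;\le\;m_k^2\;\le\;2F\big(2/(p_0\lambda_k)\big).
\end{equation}
\end{lemma}
\begin{proof}
On $(0,t]$ we have $e^{-\Lambda_kt}\le P_k\le1$. On $(t,\infty)$ we have
$P_k\le(1+\lambda_kt)^{-1}P_{k-1}$. This gives \eqref{eq:basic}. The choices
$t=1/\Lambda_k$ and $t=2/(p_0\lambda_k)$ give \eqref{eq:basic2}, since for the
latter the last term of \eqref{eq:basic} is at most $m_k^2/4$. The bound for
$\lambda_k$ follows from $m_k\ge m_{k-1}/(1+\lambda_k\norm{A}^2)$.
\end{proof}

\subsection{The size of the multipliers}

The first consequence needs neither (D) nor (R). It says that a single run
detects every H\"older source condition.

\begin{proposition} \label{pr:source}
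For every infinite admissible run and every $\nu>0$,
\[
 x_0-x^\dag\in\Range((A^*A)^\nu)
 \quad\Longleftrightarrow\quad
 \sum_{k\ge1}\lambda_k^{2\nu+1}m_k^2<\infty .
\]
\end{proposition}
\begin{proof}
Let $b=2\nu+1$, and let $Q(u)=\inf\{t:F(t)\ge u\}$ for $0<u\le m_0^2$. The
source condition means that $J:=\int t^{-b}d\rho=\int_0^{m_0^2}Q(u)^{-b}du$ is
finite. By \eqref{eq:basic2}, $Q(u)\le2/(p_0\lambda_k)$ for $u\le m_k^2/2$, and
$Q(u)\ge1/\Lambda_k$ for $u>e^2m_k^2$. Split the integral at the points
$m_k^2/2$ for a lower bound and at the points $e^2m_k^2$ for an upper bound.
With \eqref{eq:adm} this gives
\[
 c\sum\lambda_k^bm_k^2\;\le\;J\;\le\;C\sum\Lambda_k^bm_k^2 .
\]
Since $\Lambda_km_k^{2/b}\le\sum_{j\le k}p_1^{2(k-j)/b}\lambda_jm_j^{2/b}$,
Young's convolution inequality in $\ell^b$ bounds the last series by a multiple
of the first.
\end{proof}

We say that a run \emph{grows exponentially} if there are $1<q_-\le q_+$ with
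\begin{equation} \label{eq:exp}
 c\,q_-^{\,k-j}\;\le\;\lambda_k/\lambda_j\;\le\;C\,q_+^{\,k-j}
 \qquad\text{for all } j\le k .
\end{equation}

\begin{theorem} \label{th:growth}
If (D) holds, then every admissible run grows exponentially and satisfies
\begin{equation} \label{eq:size}
 \Lambda_k\asymp\lambda_k,\qquad m_k^2\asymp F(1/\lambda_k).
\end{equation}
All constants depend only on the problem and on $p_0,p_1$. Conversely, if one
infinite admissible run grows exponentially, then (D) holds.
\end{theorem}
\begin{proof}
Assume (D). For $1\le j\le k$, \eqref{eq:basic2} gives
\[
 m_j^2\le CF(1/\lambda_j)\le C(\Lambda_k/\lambda_j)^\beta F(1/\Lambda_k)
 \le C(\Lambda_k/\lambda_j)^\beta m_k^2 .
\]
Hence $\lambda_j\le C\Lambda_k\,p_1^{2(k-j)/\beta}$. So there is a fixed $N$
with $\sum_{j\le k-N}\lambda_j\le\Lambda_k/2$, and some index $i\in(k-N,k]$
satisfies $\lambda_i\ge\Lambda_k/(2N)$. Therefore
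$m_k^2\le m_i^2\le CF(1/\lambda_i)\le CF(1/\Lambda_k)$. Together with
\eqref{eq:basic2}, this shows $m_k^2\asymp F(1/\Lambda_k)$.

Since $t(1+\lambda_it)^{-2}\le1/\lambda_i$, we also have
$\int tP_k^2\,d\rho\le m_{i-1}^2/\lambda_i\le Cm_k^2/\Lambda_k$. Thus
\[
 p_1^2m_k^2\ge m_{k+1}^2\ge\int(1-2\lambda_{k+1}t)P_k^2\,d\rho
 \ge(1-C\lambda_{k+1}/\Lambda_k)\,m_k^2 ,
\]
and $\lambda_{k+1}\ge c\Lambda_k$. It follows that $\lambda_k\asymp\Lambda_k$
and $\Lambda_{k+1}\ge(1+c)\Lambda_k$. Finally, the lower bound in (D) gives
$(\Lambda_{k+1}/\Lambda_k)^\alpha\le CF(1/\Lambda_k)/F(1/\Lambda_{k+1})\le C$.
This proves \eqref{eq:exp} and \eqref{eq:size}.

Conversely, \eqref{eq:exp} implies $\Lambda_k\asymp\lambda_k$, and there is a
fixed $N$ with $2/(p_0\lambda_{k+N})\le1/\Lambda_k$. By \eqref{eq:basic2},
$m_{k+N}^2/2\le F(1/\Lambda_k)\le e^2m_k^2$, so $F(1/\Lambda_k)\asymp m_k^2$.
By \eqref{eq:adm} and \eqref{eq:exp}, the bounds in (D) hold between any two of
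the points $1/\Lambda_k$, with $\alpha=\log p_1^{-2}/\log q_+$ and
$\beta=\log p_0^{-2}/\log q_-$. These points tend to zero with bounded
successive quotients, and $F$ is monotone. Hence (D) holds.
\end{proof}

\section{Asymptotic analysis} \label{sec:asym}

Theorem~\ref{th:growth} locates $\lambda_k$ only up to a constant factor. To
remove this factor we show that two runs with nearly equal residuals have
nearly equal multipliers. We then compare a given run with an explicit one.

\subsection{The residuals determine the multipliers}

\begin{theorem} \label{th:stab}
Assume (D). Let $(\lambda_k)$ and $(\tl_k)$ be two runs of equal length for the
same problem, both satisfying \eqref{eq:adm}. Suppose that
$D_k:=\log(m_k/\tilde m_k)$ satisfies $|D_k|\le B$ for all $k$. Then
\begin{equation} \label{eq:stab}
 \frac1{\lambda_k}\sum_{j=1}^k|\tl_j-\lambda_j|
 \;+\;\frac{\norm{\tilde x_k-x_k}}{\sqrt{\lambda_k}\,m_k}
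 \;\le\;C\sum_{j=1}^k\theta^{k-j}|D_j| ,
\end{equation}
where $C$ and $\theta\in(0,1)$ depend only on the problem and on $p_0,p_1,B$.
Moreover, $\sqrt{\lambda_k}\,m_k\le C\norm{x_k-x^\dag}$.
\end{theorem}
\begin{proof}
\emph{Step 1: interpolation between the runs.} By \eqref{eq:size},
$F(1/\lambda_k)\asymp F(1/\tl_k)$. The lower bound in (D) then gives
$\tl_k\asymp\lambda_k$. For $s\in[0,1]$ consider the run
$\lambda_k^s:=(1-s)\lambda_k+s\tl_k$, and mark its quantities by the
superscript $s$. All constants below are uniform in $s$. We have
$\Lambda_k^s\asymp\lambda_k^s\asymp\lambda_k$, so that
\begin{equation} \label{eq:Plow}
 P_k^s\ge c\qquad\text{on }(0,1/\lambda_k].
\end{equation}
The inequality between the arithmetic and geometric means shows that $P_k^s$ is
at most a weighted geometric mean of $P_k$ and $\tilde P_k$. Hence
$P_k^s\le P_k+\tilde P_k$. These two bounds and \eqref{eq:size} give
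$m_k^s\asymp m_k$.

\emph{Step 2: the residual measures are spread out.} Define the probability
measures $d\pi_k^s:=(P_k^s/m_k^s)^2d\rho$. As
$t(1+\lambda_k^st)^{-2}\le1/\lambda_k^s$,
\begin{equation} \label{eq:mean}
 \int t\,d\pi_k^s\le\frac{(m_{k-1}^s/m_k^s)^2}{\lambda_k^s}
 \le\frac C{\lambda_k}.
\end{equation}
By (D) there is a fixed $u\in(0,1/2)$ with
$F(2u/\lambda_k)\le\frac12F(1/\lambda_k)$ and
$F(u/\lambda_k)\ge cF(1/\lambda_k)$ for all $k$. With \eqref{eq:Plow} and
\eqref{eq:size} we obtain
\begin{equation} \label{eq:spread}
 \pi_k^s\big((0,u/\lambda_k]\big)\ge c,\qquad
 \pi_k^s\big((2u/\lambda_k,\infty)\big)\ge c .
\end{equation}

\emph{Step 3: the sensitivities decay.} For $1\le j\le k$ put
\[
 h_j^s(t):=\frac t{1+\lambda_j^st},\qquad
 a_{kj}:=\int_0^1\!\!\int h_j^s\,d\pi_k^s\,ds,\qquad
 \varepsilon_j:=\tl_j-\lambda_j .
\]
Differentiating \eqref{eq:spec} gives
$\frac d{ds}\log m_k^s=-\sum_{j\le k}\varepsilon_j\int h_j^s\,d\pi_k^s$.
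Therefore
\begin{equation} \label{eq:lin}
 D_k=\sum_{j=1}^ka_{kj}\,\varepsilon_j .
\end{equation}
The function $h=h_j^s$ is increasing, and $0\le h(t)\le t$. Since
$\lambda_j^s\le C\lambda_k$, we also have
$h(2u/\lambda_k)-h(u/\lambda_k)\ge c/\lambda_k$. Hence \eqref{eq:mean} and
\eqref{eq:spread} yield
\begin{equation} \label{eq:akj}
 \int h\,d\pi_k^s\asymp1/\lambda_k,\qquad a_{kj}\asymp1/\lambda_k
 \qquad(j\le k).
\end{equation}
The function $w(t):=(1+\lambda_{k+1}^st)^{-2}\le1$ is decreasing. Because
$\lambda_{k+1}^s\asymp\lambda_k$, it satisfies
$w(u/\lambda_k)-w(2u/\lambda_k)\ge c$. The measure $\pi_{k+1}^s$ is the
normalization of $w\,\pi_k^s$. By Chebyshev's identity,
\[
 \int h\,d\pi_k^s-\int h\,d\pi_{k+1}^s
 =\frac1{\int w\,d\pi_k^s}\iint_{t<t'}
 \big(h(t')-h(t)\big)\big(w(t)-w(t')\big)\,d\pi_k^s(t)\,d\pi_k^s(t').
\]
The integrand is nonnegative. Restricting $t$ and $t'$ to the two sets in
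\eqref{eq:spread} shows that the right-hand side is at least $c/\lambda_k$.
In view of \eqref{eq:akj}, there is $\theta\in(0,1)$ such that
\begin{equation} \label{eq:decay}
 a_{k+1,j}\le\theta\,a_{kj}\qquad(j\le k).
\end{equation}

\emph{Step 4: contraction.} Let $N_k:=\sum_{j\le k}a_{kj}|\varepsilon_j|$, and
note that $N_0=D_0=0$. From \eqref{eq:lin} at $k$ and at $k-1$,
\[
 a_{kk}\,\varepsilon_k=D_k-\theta D_{k-1}
 +\sum_{j<k}\big(\theta a_{k-1,j}-a_{kj}\big)\varepsilon_j .
\]
The coefficients in the last sum are nonnegative by \eqref{eq:decay}. Take
absolute values and add $\sum_{j<k}a_{kj}|\varepsilon_j|$ to both sides. This
gives
\[
 N_k\le\theta N_{k-1}+|D_k|+\theta|D_{k-1}| .
\]
Thus $N_k\le2\sum_{j\le k}\theta^{k-j}|D_j|$. By \eqref{eq:akj}, this bounds
the first term of \eqref{eq:stab}.

\emph{Step 5: the iterates.} By \eqref{eq:mean},
\[
 \norm{A^*A(x_k^s-x^\dag)}^2=(m_k^s)^2\int t\,d\pi_k^s\le Cm_k^2/\lambda_k .
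\]
Since $\frac d{ds}x_k^s=-\sum_{j\le k}\varepsilon_jh_j^s(A^*A)(x_k^s-x^\dag)$
and $h_j^s(t)\le t$, we obtain
$\norm{\tilde x_k-x_k}\le Cm_k\lambda_k^{-1/2}\sum_{j\le k}|\varepsilon_j|$.
This bounds the second term of \eqref{eq:stab}. The last assertion follows from
$m_k^2\le\norm{A^*A(x_k-x^\dag)}\,\norm{x_k-x^\dag}$ and the last display with
$s=0$.
\end{proof}

\subsection{The geometric law}

The next lemma computes the residuals from the multipliers.
Theorem~\ref{th:stab} will allow us to reverse this computation.

\begin{lemma} \label{lem:abel}
Let $F$ be the distribution function of any finite measure on $(0,\norm{A}^2]$
that satisfies (R) with an index $a>0$, and let $(\lambda_k)$ satisfy
\eqref{eq:exp}. Suppose that $\lambda_{k-j}/\lambda_k\to\xi_j$ for every
$j\ge0$ along a subsequence of indices $k$. Then, along this subsequence,
\[
 \frac1{F(1/\lambda_k)}\int P_k^2\,dF\;\longrightarrow\;
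 a\int_0^\infty s^{a-1}\prod_{j\ge0}(1+\xi_js)^{-2}\,ds\;\in\;(0,\infty).
\]
\end{lemma}
\begin{proof}
Substitute $s=\lambda_kt$. By \eqref{eq:exp}, the numbers
$\lambda_{k-j}/\lambda_k$ have a summable majorant. So $P_k(s/\lambda_k)$
converges to $\prod_j(1+\xi_js)^{-1}$ uniformly on bounded sets. The
distribution functions $F(s/\lambda_k)/F(1/\lambda_k)$ converge to $s^a$. Hence
the integrals over $s\le S$ converge, for each $S$.

Fix $N$ with $2N>\beta$, where $\beta>a$ is as in (F1). Keeping only the last
$N$ factors gives $P_k(s/\lambda_k)\le C(1+s)^{-N}$ for $k\ge N$. By
\eqref{eq:dyadic}, the region $s>S$ contributes $O(S^{\beta-2N})$, uniformly
in $k$.
\end{proof}

A range-relaxed rule lets the residual quotients fluctuate. Even then, the
quotients of the multipliers asymptotically depend on the problem only through
the index $a$.

\begin{theorem} \label{th:univ}
Consider two problems whose spectral functions $F$ and $F^\circ$ satisfy (R)
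with the same index $a$. Let $(\lambda_k)$ and $(\lambda_k^\circ)$ be infinite
admissible runs for them, with $m_k/m_{k-1}\sim m_k^\circ/m_{k-1}^\circ$. Then
\[
 \frac{\lambda_k}{\lambda_{k-1}}\sim
 \frac{\lambda_k^\circ}{\lambda_{k-1}^\circ}
 \qquad\text{and}\qquad
 \frac{m_k^2}{F(1/\lambda_k)}\sim
 \frac{(m_k^\circ)^2}{F^\circ(1/\lambda_k^\circ)} .
\]
\end{theorem}
\begin{proof}
Put $c_k:=(m_k^\circ)^2/F^\circ(1/\lambda_k^\circ)$ and $u_k:=m_k^2/c_k$. By
Theorem~\ref{th:growth}, $c_k\asymp1$ and $(\lambda_k^\circ)$ satisfies
\eqref{eq:exp}. With $H$ from (F2), define a comparison run for the first
problem by $\tl_k:=1/H(u_k)$. Then $F(1/\tl_k)\sim u_k$. By (F1),
\[
 \frac{u_{k-1}}{u_k}\sim
 \frac{F^\circ(1/\lambda_{k-1}^\circ)}{F^\circ(1/\lambda_k^\circ)}
 \sim\Big(\frac{\lambda_k^\circ}{\lambda_{k-1}^\circ}\Big)^a .
\]
So (F2) gives $\tl_k/\tl_{k-1}\sim\lambda_k^\circ/\lambda_{k-1}^\circ$. In
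particular $(\tl_k)$ satisfies \eqref{eq:exp}, with slightly different
$q_\pm$.

Every subsequence has a further subsequence along which
$\lambda_{k-j}^\circ/\lambda_k^\circ$ converges for all $j$. Along it,
$\tl_{k-j}/\tl_k$ has the same limits. By Lemma~\ref{lem:abel},
$\tilde m_k^2/F(1/\tl_k)$ and $c_k$ then have the same positive limit. Hence
$\tilde m_k^2\sim c_ku_k=m_k^2$ along the whole sequence.

Thus $(\tl_k)$ is admissible, after enlarging $[p_0,p_1]$ if necessary, and
$D_k\to0$. Theorem~\ref{th:stab} gives $\lambda_k\sim\tl_k$. Both assertions
follow, since $F(1/\lambda_k)\sim F(1/\tl_k)\sim m_k^2/c_k$.
\end{proof}

For $q>1$ and $b>0$ define
\[
 \Phi_q(s):=\prod_{j\ge0}\frac1{1+q^{-j}s},\qquad
 M_q(b):=\int_0^\infty s^{b-1}\Phi_q(s)^2\,ds .
\]
The integral is finite because $\Phi_q$ decays faster than any power.

\begin{theorem}[Geometric law] \label{th:law}
Assume (R) with index $a=2\nu+1$. Consider a run with
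$m_k/m_{k-1}\to p\in(0,1)$, and let $q=p^{-2/a}$.
\begin{enumerate}
\item We have $\lambda_k/\lambda_{k-1}\to q$ and
$m_k^2\sim aM_q(a)\,F(1/\lambda_k)$.
\item If $\nu>0$, then $\norm{x_k-x^\dag}^2\sim\kappa\,\lambda_km_k^2$, where
$\kappa=M_q(a-1)/M_q(a)$.
\item Suppose that $F(t)=c_0t^a(1+O(t^\eta))$ with $c_0,\eta>0$, and that
$m_k=p^km_0$. Let $\tilde x_k$ be the gNIT iterates with multipliers
$\lambda_*q^k$, where $\lambda_*^a=c_0aM_q(a)/m_0^2$. Then, for some
$\sigma\in(0,1)$,
\[
 \lambda_k=\lambda_*q^k\big(1+O(\sigma^k)\big),\qquad
 \norm{x_k-\tilde x_k}=O(\sigma^k)\,\norm{x_k-x^\dag}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\lambda_k^\circ=q^k$ for the same problem. By Lemma~\ref{lem:abel},
$(m_k^\circ)^2\sim aM_q(a)F(q^{-k})$. Hence
$m_k^\circ/m_{k-1}^\circ\to q^{-a/2}=p$, and item~1 follows from
Theorem~\ref{th:univ}.

If $a>1$, then by (F3) the distribution function of $t^{-1}d\rho$ is asymptotic
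to $\frac a{a-1}F(t)/t$. Lemma~\ref{lem:abel}, applied to this measure, gives
$\norm{x_k-x^\dag}^2\sim aM_q(a-1)\lambda_kF(1/\lambda_k)$. This proves item~2.

For item~3 let $\tl_k=\lambda_*q^k$. On $(0,\norm{A}^2]$,
\[
 \tilde P_k(t)=\Phi_q(\tl_kt)/\Phi_q(\lambda_*t)=\Phi_q(\tl_kt)\,(1+O(t)).
\]
We have $|F(t)-c_0t^a|\le Ct^{a+\eta}$ for all $t>0$. Integration by parts
gives
\[
 \int\Phi_q(zt)^2d\rho=-\int_0^\infty F(s/z)\,(\Phi_q^2)'(s)\,ds
 =c_0aM_q(a)z^{-a}+O(z^{-a-\eta}).
\]
Also $\int t\,\Phi_q(zt)^2d\rho=O(z^{-a-1})$ by \eqref{eq:dyadic}. Therefore
$\tilde m_k^2=m_k^2\big(1+O(q^{-k\min\{\eta,1\}})\big)$, and
Theorem~\ref{th:stab} completes the proof.
\end{proof}

\begin{example} \label{ex:mild}
Let $A$ be compact, with singular values $\sigma_n\sim cn^{-s}$ and singular
vectors $v_n\in X$. Suppose that
$\sum_{n>N}\langle x_0-x^\dag,v_n\rangle^2\sim c'N^{-2r}$, where $r,s>0$. The
distribution function of $t^{-1}d\rho$ is then asymptotic to a multiple of
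$t^{r/s}$. By (F3), (R) holds with $a=1+r/s$, and $q=p^{-2s/(s+r)}$.

Only the tail sums need to be regular. By the strong law of large numbers and
summation by parts, the hypothesis holds almost surely for independent centered
Gaussian coefficients with variances $n^{-2r-1}$. For $s=1$, $r=1/2$ and
$p=0.2$, the limiting ratio is $5^{4/3}\approx8.55$.
\end{example}

\subsection{Necessity of regular variation}

\begin{theorem} \label{th:conv}
The following assertions are equivalent.
\begin{enumerate}
\item $F$ satisfies (R) with some index $a$.
\item For every $p\in(0,1)$, the quotients $\lambda_k/\lambda_{k-1}$ of the run
with $m_k=p^km_0$ have a limit in $(1,\infty)$.
\item The property in item~2 holds for a sequence of values of $p$ tending
to $1$.
\end{enumerate}
\end{theorem}
\begin{proof}
In view of Theorem~\ref{th:law}, it remains to derive item~1 from item~3. Below,
$p$ ranges over the given sequence and $q=q(p)$ is the corresponding limit. Each
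of these runs satisfies \eqref{eq:exp}. By Theorem~\ref{th:growth}, (D) holds,
and we fix its constants once and for all. By \eqref{eq:size} and the
monotonicity of $F$,
\[
 a:=\lim_{t\to0}\frac{\log F(t)}{\log t}=\frac{\log p^{-2}}{\log q}>0 .
\]
The number $a$ does not depend on $p$. So $q=p^{-2/a}\to1$ as $p\to1$.

We compare the residuals with the function $L$ in (F4). By Dini's theorem on
$[0,\infty]$,
\[
 \eta_N:=\sup_{s\ge0}\;(1+s)^{\beta+1}\big[(1+s/N)^{-2N}-e^{-2s}\big]
 \longrightarrow0\qquad(N\to\infty).
\]
Fix a large $N$, and take $p$ so close to $1$ that $1-1/q<1/N$. Since
$\max_{j\le k}\lambda_j/\Lambda_k\to1-1/q$, for large $k$ we have
$\lambda_j\le\Lambda_k/N$ for all $j\le k$. By concavity,
$\log(1+\lambda_jt)\ge(N\lambda_j/\Lambda_k)\log(1+\Lambda_kt/N)$. Summing over
$j$ gives the upper bound in
\[
 e^{-\Lambda_kt}\le P_k(t)\le(1+\Lambda_kt/N)^{-N}.
\]
From \eqref{eq:dyadic} and $F(1/z)\le e^2L(z)$ we conclude that
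\[
 L(\Lambda_k)\le m_k^2\le(1+C\eta_N)L(\Lambda_k)\qquad\text{for large }k,
\]
with $C$ independent of $p$ and $N$.

Let $s>1$, and choose the integer $i\ge0$ with $q^i\le s<q^{i+1}$. We have
$\Lambda_{k+1}/\Lambda_k\to q$. So, for large $k$, every
$z\in[\Lambda_k,\Lambda_{k+1})$ satisfies
$\Lambda_{k+i-1}\le sz\le\Lambda_{k+i+2}$. As $L$ is decreasing,
\[
 \frac{L(\Lambda_{k+i+2})}{L(\Lambda_k)}\le\frac{L(sz)}{L(z)}
 \le\frac{L(\Lambda_{k+i-1})}{L(\Lambda_{k+1})} .
\]
Since $s^{-a}\le p^{2i}<p^{-2}s^{-a}$, every limit point of $s^aL(sz)/L(z)$ as
$z\to\infty$ lies between $p^4/(1+C\eta_N)$ and $p^{-6}(1+C\eta_N)$. Let
$p\to1$ and then $N\to\infty$. We obtain $L(sz)/L(z)\to s^{-a}$, and (F4)
gives (R).
\end{proof}

\begin{example} \label{ex:severe}
Let $\sigma_n=\sigma^n$ with $0<\sigma<1$, and let
$|\langle x_0-x^\dag,v_n\rangle|\asymp\sigma_n^{2\nu}$ with $\nu>0$. Then
$F(t)\asymp t^{2\nu+1}$ near zero, so every admissible run grows exponentially.
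But $F$ is constant on each interval $[\sigma^{2n+2},\sigma^{2n})$, so (R)
fails. By Theorem~\ref{th:conv}, for all $p$ close enough to $1$ the quotients
$\lambda_k/\lambda_{k-1}$ produced by Hanke's rule do not converge.
\end{example}

\subsection{Noisy data}

An a posteriori rule makes the iterates depend nonlinearly on the data.
Theorem~\ref{th:stab} shows that they nevertheless obey the noise propagation
bound of a linear method.

\begin{theorem} \label{th:noise}
Assume (D). Let $(\lambda_k)$ be an infinite admissible run with exact data
iterates $x_k$, and let $b\ge0$. Suppose that \eqref{eq:nit} is carried out with
data $y^\delta$ and multipliers $\lambda_1^\delta,\dots,\lambda_n^\delta>0$
such that
\begin{equation} \label{eq:noisyrule}
 \Big|\mu_k-\frac{m_k}{m_{k-1}}\,\mu_{k-1}\Big|\le b\,\delta,
 \qquad k=1,\dots,n .
\end{equation}
There are $\tau_0$ and $C$, independent of $\delta$, $y^\delta$ and $n$, such
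that for every $k\in\{1,\dots,n\}$ with $\mu_k\ge\tau_0\delta$,
\[
 |\lambda_k^\delta/\lambda_k-1|\le C\,\delta/\mu_k,\qquad
 \norm{x_k^\delta-x_k}\le C\,\delta\sqrt{\lambda_k}.
\]
\end{theorem}
\begin{proof}
By induction, $|\mu_j-m_j|\le b_1\delta$ with $b_1=1+b/(1-p_1)$. Consider the
exact data run with multipliers $\tl_j:=\lambda_j^\delta$. Since
$0\le\tilde P_j\le1$ and $1-\tilde P_j(t)\le\min\{1,\tilde\Lambda_jt\}$,
\[
 |\tilde m_j-\mu_j|\le\delta,\qquad
 \norm{x_j^\delta-\tilde x_j}\le\delta\,\tilde\Lambda_j^{1/2}.
\]
Hence $|\tilde m_j-m_j|\le(b_1+1)\delta$. If $\tau_0$ is large, then
$m_j\ge m_k\ge\mu_k/2$ for $j\le k$, and $m_k\le2\mu_k$. Moreover, the run
$(\tl_j)_{j\le k}$ is admissible for the interval $[p_0/2,(1+p_1)/2]$, and
$|D_j|\le C\delta/\mu_k\le1$. Now apply Theorem~\ref{th:stab} and use
$\tilde\Lambda_k\le C\lambda_k$.
\end{proof}

Condition \eqref{eq:noisyrule} with $m_k=p^km_0$ covers Hanke's rule and the
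upper endpoint of \eqref{eq:range}. For both rules,
$\mu_k-\delta\le p(\mu_{k-1}-\delta)$. So the theorem applies to all but a
bounded number of the steps taken before the discrepancy principle
$\mu_k\le\tau\delta$, $\tau>1$, stops the iteration.

\begin{corol} \label{cor:est}
Assume (R) with index $2\nu+1$. Fix $p\in(0,1)$ and $b\ge0$, and suppose that
$|\mu_j-p\mu_{j-1}|\le b\delta$ for all $j\le k$. Put
$g_k:=\norm{x_k^\delta-x_{k-1}^\delta}^2+2\lambda_k^\delta\mu_k^2$. As
$k\to\infty$ and $\delta/\mu_k\to0$, uniformly in the noise,
\[
 \frac{\lambda_k^\delta}{\lambda_{k-1}^\delta}\to p^{-2/(2\nu+1)}
 \qquad\text{and, if $\nu>0$,}\qquad
 \norm{x_k^\delta-x^\dag}^2\sim\frac{g_k^2}{g_{k-1}-g_k}.
\]
\end{corol}
\begin{proof}
Compare with the exact data run with $m_k=p^km_0$. The first assertion follows
from Theorems~\ref{th:law} and~\ref{th:noise}.

Let $\nu>0$ and $E_k=\norm{x_k-x^\dag}^2$. Let $g_k^0$ be the value of $g_k$
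for exact data. The identity $x_{k-1}-x^\dag=(I+\lambda_kA^*A)(x_k-x^\dag)$
gives $g_k^0=E_{k-1}-E_k$, which is the gain formula of \cite[Sec.~3]{BLS}. By
Theorem~\ref{th:law}, $E_{k-1}/E_k\to1/(qp^2)=q^{2\nu}>1$. Hence
$g_k^0\sim(q^{2\nu}-1)E_k$ and $g_{k-1}^0/g_k^0\to q^{2\nu}$. This proves the
second assertion for exact data.

For noisy data, Theorem~\ref{th:noise} gives
$\norm{x_j^\delta-x_j}=o(\sqrt{\lambda_k}\,m_k)$ for $j=k-2,k-1,k$. Also
$\lambda_j^\delta\mu_j^2\sim\lambda_jm_j^2$ for these $j$. Since $E_k$, $g_k^0$
and $g_{k-1}^0$ are all of order $\lambda_km_k^2$, the noise changes each of
them only by a factor $1+o(1)$.
\end{proof}

Thus two successive multipliers identify $\nu$ in the limit. The error
estimator is Aitken's extrapolation of the gains, and it requires no additional
linear system.

\section{Cost of the numerical implementation} \label{sec:impl}

We now turn to the computation of the multipliers described in
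\cite[Sec.~4]{BLS}. Let $G_k(\lambda)$ be the squared residual obtained from
$x_{k-1}^\delta$ with the trial multiplier $\lambda$. In this section
$\lambda_k$ denotes the accepted multiplier. The first trial value is
\[
 \frac{(1-p)\mu_0(\mu_0-\delta)}{\norm{A^*(Ax_0-y^\delta)}^2}\quad(k=1),
 \qquad\lambda_1\quad(k=2),\qquad
 \frac{\lambda_{k-1}^2}{\lambda_{k-2}}\quad(k\ge3).
\]
As long as the upper inequality in \eqref{eq:range} fails, $\lambda$ is replaced
by $\lambda-\omega\,G_k(\lambda)/G_k'(\lambda)$. In the $i$-th such
\emph{correction} of a step, the relaxation factor satisfies
$1\le\omega\le2^i$. The iteration stops at the first index $k^*$ with
$\mu_{k^*}\le\tau\delta$, where $\tau>1$.

As in the pseudo-code of \cite{BLS}, the lower inequality in \eqref{eq:range} is
not tested. It can fail only at $k^*$. Each step costs one linear system, and
each correction costs two more.

\begin{theorem} \label{th:cost}
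Suppose that $F>0$ on $(0,\infty)$ and that the lower bound in (D) holds. There
are $\delta_0>0$ and $J$ such that, for $0\le\delta\le\delta_0$ and all data
with $\norm{y^\delta-y}\le\delta$, this algorithm makes at most $J$ corrections
in total. For $\delta>0$ it therefore solves at most $k^*+2J$ linear systems.
For $\delta=0$ its multipliers are exactly geometric from some index on.
\end{theorem}
\begin{proof}
We have $G_k(\lambda)=\int(1+\lambda t)^{-2}d\rho_k(t)$, where $\rho_k$ is the
spectral measure of $Ax_{k-1}^\delta-y^\delta$. Since $\mu_{k-1}>\delta$, the
point $x_{k-1}^\delta$ is not a least-squares solution. Hence
$0<-\lambda G_k'(\lambda)\le2G_k(\lambda)$, and every correction multiplies
$\lambda$ by at least $3/2$.

Let $m_j$ be the exact data residuals for the accepted multipliers. Let
$m(\lambda)$ be the exact data residual for
$\lambda_1,\dots,\lambda_{k-1},\lambda$. Put $\eta=p(\tau-1)/(\tau+1)$. A trial
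value with $m(\lambda)\le\eta\,m_{k-1}$ is accepted, because then
\[
 G_k(\lambda)^{1/2}\le\eta(\mu_{k-1}+\delta)+\delta
 \le p(\mu_{k-1}-\delta)+\delta .
\]

For $k=1$ we have $m(\lambda)\to0$ as $\lambda\to\infty$. So all values above
some fixed $\bar\lambda$ are accepted. For small $\delta_0$, the first trial
value lies between two positive constants, and on $(0,\bar\lambda]$
\[
 \frac{G_1}{|G_1'|}\le
 \frac{\mu_0^2(1+\bar\lambda\norm{A}^2)^3}{2\norm{A^*(Ax_0-y^\delta)}^2}\le C .
\]
Thus the first step needs a bounded number of corrections, and
$\lambda_1\asymp1$ uniformly in the data.

Let $k\ge2$, $s=2/\eta$ and $\lambda\ge s\Lambda_{k-1}$. By \eqref{eq:basic} and
the lower bound in (D),
\[
 m(\lambda)^2\le F(s/\lambda)+s^{-2}m_{k-1}^2
 \le\big[C(s\Lambda_{k-1}/\lambda)^\alpha+\eta^2/4\big]m_{k-1}^2 .
\]
So there is a fixed $Q\ge1$ such that every $\lambda\ge Q\Lambda_{k-1}$ is
accepted.

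The starting rule carries the last accepted quotient over to the next step.
Hence, after a total of $i$ corrections in the steps $2,3,\dots$, the current
trial value is at least $(3/2)^i\lambda_{k-1}$. In particular, the multipliers
are constant on an initial segment and afterwards grow by a factor of at least
$3/2$ per step.

Suppose that $\lambda_1=\dots=\lambda_n$ with $n<k^*$. Then for every $t>0$,
\[
 e^{-n\lambda_1t}F(t)^{1/2}\le m_n\le\mu_n+\delta
 \le\frac{\tau+1}{\tau-1}(\mu_n-\delta)\le Cp^n .
\]
A fixed $t$ with $e^{-\lambda_1t}\ge\sqrt p$ shows that $n\le n_0$ for a
constant $n_0$. Consequently $\Lambda_{k-1}\le(n_0+3)\lambda_{k-1}$ for
$2\le k\le k^*$. A trial value can therefore be rejected only while
$(3/2)^i<Q(n_0+3)$. This bounds the number of corrections.
\end{proof}

\section{The Levenberg--Marquardt method} \label{sec:lm}

Consider a nonlinear equation $T(x)=y$ with a solution $x^\dag$. We use a
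factorization condition of the type introduced in \cite{HNS95}.
\bigskip

\noindent{\bf (N)} \ $T$ is Fr\'echet differentiable on a ball $\mathcal B$
centered at $x^\dag$. With $A:=T'(x^\dag)$, we have $T'(x)=R(x)A$ on
$\mathcal B$, where the $R(x)$ are bounded operators on $Y$ and
$\norm{R(x)-I}\to0$ as $x\to x^\dag$.
\bigskip

The Levenberg--Marquardt iterate $z_k$ minimizes
\[
 \lambda_k\norm{T(z_{k-1})-y+T'(z_{k-1})(z-z_{k-1})}^2+\norm{z-z_{k-1}}^2
\]
over $z\in X$. Let $\ell_k:=T(z_{k-1})-y+T'(z_{k-1})(z_k-z_{k-1})$ be the
linearized residual. Hanke's rule prescribes
$\norm{\ell_k}=p\norm{T(z_{k-1})-y}$. We assume that the iteration converges;
sufficient conditions are given in \cite{Ha97,LMS}.

\begin{theorem} \label{th:lm}
Assume (N). Suppose that $z_k\in\mathcal B$ and $T(z_k)\ne y$ for all $k$, that
$z_k\to x^\dag$, and that $\norm{\ell_k}/\norm{T(z_{k-1})-y}\to p\in(0,1)$.
Let the spectral function $F$ of $A(z_0-x^\dag)$ satisfy (R) with index
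$a=2\nu+1<2$, and let $q=p^{-2/a}$. Then
\[
 \lambda_k/\lambda_{k-1}\to q,\qquad
 \norm{T(z_k)-y}^2\sim aM_q(a)F(1/\lambda_k).
\]
If $\nu>0$, then also
$\norm{z_k-x^\dag}^2\sim\kappa\,\lambda_k\norm{T(z_k)-y}^2$, with $\kappa$ as in
Theorem~\ref{th:law}.
\end{theorem}
\begin{proof}
Put $e_k=z_k-x^\dag$ and $n_k=\norm{Ae_k}$. Let $x_k$ and $m_k$ belong to the
linear run for $Ax=Ax^\dag$ with $x_0=z_0$ and the same multipliers. As is
customary in the analysis of this method \cite{Ha10,Jin10}, we treat $z_k$ as a
perturbation of $x_k$. The aim is to prove $n_k\sim m_k$.

\emph{Step 1: the perturbation.} By (N) and the mean value inequality,
\[
 \norm{T(z_k)-y-Ae_k}=o(n_k).
\]
Also $n_k>0$, since otherwise $T$ would be constant on the segment from $x^\dag$
to $z_k$. The definition of $\ell_k$ and (N) give
$\norm{A(z_k-z_{k-1})}=O(n_{k-1})$, and then $\norm{\ell_k-Ae_k}=o(n_{k-1})$.
Hence $n_k/n_{k-1}\to p$. The vectors $w_k:=R(z_{k-1})^*\ell_k-Ae_k$ therefore
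satisfy $\norm{w_k}=\eta_kn_k$ with $\eta_k\to0$.

The optimality condition for $z_k$ reads
$e_k-e_{k-1}=-\lambda_kA^*(Ae_k+w_k)$. As $e_k\to0$, it follows that
$e_0\perp\ker A$. So $x^\dag$ is also the solution of the linear problem nearest
to $x_0$. Solving the recursion, we find
\begin{equation} \label{eq:duhamel}
 z_k-x_k=-\sum_{j=1}^k\lambda_j\,\frac{P_k}{P_{j-1}}(A^*A)\,A^*w_j .
\end{equation}
Since $P_k(t)/P_{j-1}(t)\le(1+(\Lambda_k-\Lambda_{j-1})t)^{-1}$,
\begin{equation} \label{eq:diff}
 |n_k-m_k|\le\sum_{j=1}^k
 \frac{\lambda_j}{\Lambda_k-\Lambda_{j-1}}\,\eta_jn_j .
\end{equation}

\emph{Step 2: $\Lambda_k\to\infty$.} Suppose that $\Lambda_k\le\Lambda$ for all
$k$. Apply $A$ to \eqref{eq:duhamel}, followed by the spectral projection of
$AA^*$ for $(0,t]$. This gives
\[
 e^{-\Lambda t}F(t)^{1/2}\le n_k+t\sum_{j\le k}\lambda_j\norm{w_j}
 \le n_k+Ct .
\]
Letting $k\to\infty$ yields $F(t)=O(t^2)$, which contradicts (R) with $a<2$.

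\emph{Step 3: $n_k\sim m_k$.} Fix $\beta\in(a,2)$ in (F1). Put
$f_k=F(1/\Lambda_k)^{1/2}$ and $B_k=\max_{1\le j\le k}n_j/f_j$. From
$e^{-\Lambda_kt}\le P_k(t)\le(1+\Lambda_kt)^{-1}$ and \eqref{eq:dyadic} we get
$m_k\asymp f_k$. Moreover,
\[
 n_j\le CB_kf_k\,(\Lambda_k/\Lambda_j)^{\beta/2}\qquad(1\le j\le k).
\]
Let $i=i(k)$ be the first index with $\Lambda_i>\Lambda_k/2$. By Step~2,
$i(k)\to\infty$. The terms with $j<i$ in \eqref{eq:diff} add up to at most
\[
 CB_kf_k\,\Lambda_k^{\beta/2-1}\sum_{j\le k}\eta_j\lambda_j\Lambda_j^{-\beta/2}.
\]
This is $o(B_kf_k)$, because $\eta_j\to0$, $\Lambda_k\to\infty$ and
$\sum_{j\le k}\lambda_j\Lambda_j^{-\beta/2}\le
\Lambda_k^{1-\beta/2}/(1-\beta/2)$. The remaining terms add up to at most
$\sum_{j\ge i}\eta_jn_j=o(n_i)$, which is again $o(B_kf_k)$.

Thus $n_k/f_k\le C+B_k/2$ for large $k$. Hence $B_k\le\max\{B_{k-1},2C\}$ for
large $k$, and $(B_k)$ is bounded. It follows that
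$|n_k-m_k|=o(f_k)=o(m_k)$.

\emph{Step 4: conclusion.} We now have $m_k/m_{k-1}\to p$ and
$m_k\sim\norm{T(z_k)-y}$. Item~1 of Theorem~\ref{th:law} gives the first two
assertions. The successive quotients of $\lambda_kn_k$ tend to $qp>1$. So
\eqref{eq:duhamel} yields
\[
 \norm{z_k-x_k}\le\lambda_k^{-1/2}\sum_{j\le k}\eta_j\lambda_jn_j
 =o\big(\sqrt{\lambda_k}\,m_k\big).
\]
The last assertion follows from item~2 of Theorem~\ref{th:law}.
\end{proof}

The next example shows that the threshold $a=2$, that is $\nu=1/2$, cannot be
raised.

\begin{example} \label{ex:lm}
Let $2<a'<a$ and $p<p'<1$. Take $X=Y=L^2(0,1)$, $(Ax)(t)=\sqrt t\,x(t)$,
$z_0(t)=t^{(a-2)/2}$ and $v(t)=\varepsilon\,t^{(a'-3)/2}$. Define
\[
 T(x)=Ax+\chi(\norm{Ax}^2)\,v,\qquad y=0,\qquad x^\dag=0,
\]
where $\chi$ is smooth, vanishes on $[0,p'^2\norm{Az_0}^2]$, and equals $1$ near
$\norm{Az_0}^2$. Then (N) holds, and $F(t)=t^a/a$ for $t\le1$.

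The first step of Hanke's rule gives
$z_1=(z_0-\lambda_1\sqrt t\,v)/(1+\lambda_1t)$. For small $\varepsilon>0$,
\[
 \norm{Az_1}\le p\norm{Az_0}+2\norm v<p'\norm{Az_0}.
\]
All later steps are therefore linear NIT steps. The spectral function of $Az_1$
satisfies (R) with index $a'$. By Theorem~\ref{th:law}, $z_k\to0$ and
$\lambda_k/\lambda_{k-1}\to p^{-2/a'}\ne p^{-2/a}$.
\end{example}

\section{Conclusions} \label{sec:concl}

For admissible runs, the exponential growth of the Lagrange multipliers observed
in \cite{BLS} is equivalent, in the uniform sense \eqref{eq:exp}, to a doubling
condition on the spectral function. Convergence of their quotients to a limit in
$(1,\infty)$ for every reduction factor $p$ is equivalent to regular variation.
In that case Hanke's rule finds the geometric ratio $p^{-2/(2\nu+1)}$ without
knowledge of $\nu$. The same ratio governs the Levenberg--Marquardt method under
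the hypotheses of Theorem~\ref{th:lm}.

For noisy data our asymptotic results require $\delta/\mu_k\to0$. They do not
describe the last steps before the discrepancy principle stops the iteration.
For nonlinear problems, noisy data and the borderline index $\nu=1/2$ are not
treated here.

\end{document}
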